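\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{On the Cauchy Problem for\\ Fractional Variational Problems with Gauge Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Euler--Lagrange equations of an action with a Caputo time derivative of order $\alpha$ involve both the past and the future. We prove that, for $1/2<\alpha<1$, initial data nevertheless determine the fractional electromagnetic field in a box with homogeneous boundary conditions. On every finite time interval, finite-energy data obeying the Gauss law give an extremal of finite action, unique up to gauge. The bound $1/2$ is sharp. For smooth periodic data obeying the constraint, and short intervals, we also prove existence, and uniqueness up to gauge within a prescribed Sobolev ball, for three nonlinear theories: fractional scalar electrodynamics, time-fractional Yang--Mills--Higgs theory, and quasilinear electrodynamics with strongly convex magnetic energy and spatial orders at most $\alpha$.
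\end{abstract}

\section{Introduction}

Noether's second theorem has a consequence that troubled the founders of general relativity. If the field equations are tied by identities, then there are fewer independent equations than unknowns, and initial data cannot determine the fields. Such a theory makes predictions only if the local transformations account for all of the indeterminacy. This was proved for the Einstein equations by \citet{bruhat}, and for Yang--Mills fields by \citet{segal} and \citet{em}. The method is to fix a gauge, solve an evolution equation, and use the Noether identities to propagate the constraints.

Actions containing fractional derivatives go back to \citet{riewe}. Fractional electromagnetic and gauge fields were proposed by \citet{herrmann}, \citet{baleanu} and \citet{lazo}, among others. \citet{mal} proved the second Noether theorem for Caputo derivatives and applied it to the fractional electromagnetic field. Her paper ends with the observation that the field equations leave the potential undetermined, and with the suggestion that a fractional Lorenz condition should remove the ambiguity.

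This suggestion meets a serious obstacle. Varying a left derivative produces a right derivative, so the equation at time $t$ contains the field at all earlier and all later times. \citet{lazo} concluded that such an electrodynamics is causal only when the time derivative is the classical one; see also \citet{dy}. The equations cannot be integrated step by step. It is therefore unclear whether they have a solution with given initial data, and whether gauge freedom is their only ambiguity.

The existence theory for equations with both left and right derivatives is mainly concerned with particular solutions, boundary value problems and eigenvalue problems in one variable (\citet{bt,bourdin,kom,gkt}). The fractional wave equations of \citet{ky} contain only a left time derivative. Among recent works on fractional Maxwell equations, \citet{covi} treat a nonlocal spatial curl, and \citet{fritz} works in a class of fractional polynomials. Closest to our question is the work of \citet{fms} on classical hyperbolic systems with a bounded potential that is nonlocal in time. When the potential sees the future, they prove existence under smallness and short-range assumptions, prove uniqueness for Dirac equations with symmetric potentials, and show that existence can fail for large potentials. In our problem the dependence on the future is in the principal part. We know of no earlier well-posedness theorem for it.

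Let $\alpha$ be the order in time, with $1/2<\alpha<1$, and let $[0,T]$ be the time interval of the action. We obtain two results on gauge fields.

The first concerns Malinowska's Lagrangian in a box, with homogeneous boundary conditions, any spatial orders in $(0,1]$ and any $T$ (Theorem~\ref{th:maxwell}). Finite-energy data obeying the Gauss law determine an extremal of finite action, uniquely up to gauge, and
\begin{equation}\label{iso}
\frac1T\int_0^T\left((2\alpha-1)\|\bE\|^2+\|\bH\|^2\right)dt=\|\bE(0)\|^2+\|\bH(0)\|^2 .
\end{equation}
For slightly more regular data, the fractional Lorenz condition and the initial value of the scalar potential select exactly one potential. For $\alpha\le1/2$ existence fails, for all $T$ outside a countable set.

The second concerns nonlinear theories on a torus, with smooth data and small $T$ (Theorems~\ref{th:gauge} and~\ref{th:examples}). For data obeying the constraint we prove existence, and uniqueness up to gauge among fields that stay in a given Sobolev ball in the temporal gauge. This covers a charged scalar field with any spatial orders in $(0,1)$, Yang--Mills--Higgs fields with classical spatial derivatives, and quasilinear electrodynamics with strongly convex magnetic energy and spatial orders at most $\alpha$. In both results the solution depends on $T$. We claim determinism on a fixed interval, and make no claim of finite propagation speed.

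Identity \eqref{iso} comes from dilations, in the spirit of the Pohozaev identity of \citet{ros} for the fractional Laplacian. For quasilinear problems this is not enough, because the velocity is unbounded at $t=0$ and Gronwall's lemma is unavailable. Our main tool is a one-parameter family of exact identities, with multipliers $(t+\delta)^{-1}-(T+\delta)^{-1}$, whose remainders all have the same sign. Superposing them produces a weight with exactly the singularity of the velocity. The estimates of spatial derivatives then follow the classical energy method (cf.\ \citet{hkm}).

Section~\ref{sec2} collects the properties of fractional derivatives that we use. Section~\ref{main} contains the general theorems: for single integrals (Subsection~\ref{single}), for multiple integrals (Subsection~\ref{multiple}), and for problems with gauge symmetry (Subsection~\ref{gauge}). They are applied to free and interacting fields in Section~\ref{examples}.

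\section{Fractional Derivatives}\label{sec2}

A general reference for this section is \citet{samko}. Unless stated otherwise, $1/2<\alpha<1$, and functions of $t\in[0,T]$ take values in a real separable Hilbert space $X$ with norm $|\cdot|$. A prime on such a function means $d/dt$, and integrals written without limits or differential are over $t\in(0,T)$. The letter $C$ denotes positive constants. The left and right Riemann--Liouville integrals are
\[
I^\beta f(t)=\frac1{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}f(s)\,ds,\qquad
I_*^\beta f(t)=\frac1{\Gamma(\beta)}\int_t^T(s-t)^{\beta-1}f(s)\,ds .
\]
They are injective and adjoint to each other. Put $\kappa(t)=t^{\alpha-1}/\Gamma(\alpha)$ and $\kappa_T(t)=\kappa(T-t)$. These functions are in $L^2$ precisely because $\alpha>1/2$.

If $w=w(0)+I^\alpha g$ with $g\in L^2$, then $Dw:=g$ is the left Caputo derivative of $w$. The operator $I^\alpha$ is bounded from $L^2$ to the H\"older space $C^{\alpha-1/2}$, and
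\begin{equation}\label{sup}
\sup_t|w(t)-w(0)|\le CT^{\alpha-1/2}\|Dw\|_{L^2}.
\end{equation}
Fix $q$ with $\max\{1/2,\,2-2\alpha\}<1/q<3/2-\alpha$. By Young's inequality every $w\in W^{1,q}$ has the above form, with $Dw=I^{1-\alpha}w'$.

We write $D^*$ for the right Riemann--Liouville derivative. Thus $D^*g=f$ means that the \emph{momentum} $p=I_*^{1-\alpha}g$ is absolutely continuous and $p'=-f$. We have
\begin{equation}\label{parts}
\int\ip{g}{D\varphi}=\int\ip{p}{\varphi'},\qquad \varphi\in W^{1,q}.
\end{equation}
Since $I_*^{1-\alpha}\kappa_T=1$, the equation $D^*g=f$ is equivalent, for any order $0<\alpha<1$, to
\begin{equation}\label{rep}
g=c\,\kappa_T+I_*^\alpha f,\qquad c=p(T).
\end{equation}

\begin{definition}
The class $\mathcal D(X)$ consists of the functions $w$ for which $g=Dw$ and $f=D^*g$ exist and belong to $L^2(0,T;X)$.
\end{definition}

For $w\in\mathcal D(X)$ we keep the letters $g$, $f$, $p$, $c$ with these meanings. By \eqref{rep}, $g$ is continuous on $[0,T)$ and
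\begin{equation}\label{g0}
g(0)=\kappa(T)c+\int\kappa f=\kappa(T)p(0)+\int\bigl(\kappa-\kappa(T)\bigr)f .
\end{equation}
Hence the \emph{parameters} $(w(0),g(0),f)\in X\times X\times L^2$ may be prescribed freely, they determine $w$, and
\begin{equation}\label{gbound}
\|g\|_{L^2}\le C\left(T^{1/2}|g(0)|+T^\alpha\|f\|_{L^2}\right).
\end{equation}

\begin{lemma}[cf.\ \citet{gly}]\label{lem:gly}
Let $T=1$. The operators $I^\alpha$ and $I_*^\alpha$ are bounded from $L^2(0,1)$ to the Sobolev space $H^\alpha(0,1)$. Moreover, since $1-\alpha<1/2$, we have $\|(I^\alpha h)'\|_{L^2}\le C\|h\|_{H^{1-\alpha}(0,1)}$.
\end{lemma}

\begin{lemma}\label{lem:reg}
If $w\in\mathcal D(X)$, then $w\in W^{1,q}$, and for every $\omega\ge1$
\begin{align}
(T-t)|w'(t)|&\le C(t/T)^{\alpha-1}\left(T^\alpha|g(0)|+T^{2\alpha}\|f\|_{L^\infty}\right),\label{point}\\
\|(T-t)w'\|_{L^2}&\le C\left(T^\alpha\omega^{1-\alpha}\|g\|_{L^2}+T^{2\alpha}\omega^{1-2\alpha}\|f\|_{L^2}\right).\label{interp}
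\end{align}
The constants depend only on $\alpha$.
\end{lemma}

\begin{proof}
By scaling we take $T=1$. From \eqref{rep},
\[
w(t)=w(0)+K(t,1)c+\int_0^1K(t,r)f(r)\,dr,\qquad
K(t,r)=\int_0^{\min\{t,r\}}\kappa(s)\,\kappa(|t-r|+s)\,ds .
\]
The kernel is continuous. For $t\ne0,r$ it can be differentiated in $t$, and
\[
|\partial_tK(t,r)|\le\kappa(t)\kappa(r)+\int_0^\infty\kappa(s)\,\bigl|\kappa'(|t-r|+s)\bigr|\,ds=\kappa(t)\kappa(r)+C|t-r|^{2\alpha-2}.
\]
As $q<2$ and $q(2-2\alpha)<1$, this gives $w\in W^{1,q}$. Together with \eqref{g0} it gives \eqref{point}.

It suffices to prove \eqref{interp} for $X=\R$. The definitions of the fractional integrals give
\begin{equation}\label{comm}
tI^\alpha g=I^\alpha(tg)+\alpha I^{\alpha+1}g,\qquad
(1-t)I_*^\alpha f=I_*^\alpha\bigl((1-t)f\bigr)+\alpha I_*^{\alpha+1}f .
\end{equation}
Put $h=(1-t)g$. From \eqref{comm}, \eqref{rep} and $(1-t)\kappa_1=\alpha I_*^\alpha1$ we obtain
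\[
h=I_*^\alpha\bigl((1-t)f+\alpha p\bigr),\qquad (1-t)w'=(I^\alpha h)'+(1-\alpha)I^\alpha g .
\]
By Lemma~\ref{lem:gly},
\[
\|h\|_{H^\alpha}\le C(\|f\|_{L^2}+\|g\|_{L^2}),\qquad
\|(1-t)w'\|_{L^2}\le C(\|h\|_{H^{1-\alpha}}+\|g\|_{L^2}).
\]
The interpolation inequality $\|h\|_{H^{1-\alpha}}\le C(\omega^{1-\alpha}\|h\|_{L^2}+\omega^{1-2\alpha}\|h\|_{H^\alpha})$ completes the proof.
\end{proof}

\section{Main Results}\label{main}

We first prove the energy estimates and solve the linear problem. We then turn to nonlinear fields, and finally to gauge fields.

\subsection{Single Integral Case}\label{single}

Define the weights
\[
\chi(t)=(T-t)+T^{1-\alpha}(T^\alpha-t^\alpha),\qquad \rho(t)=-\chi'(t)=1+\alpha(t/T)^{\alpha-1}.
\]
Note that $T-t\le\chi\le2(T-t)$ and $\int\rho=\chi(0)=2T$. The singularity of $\rho$ is the one that occurs in \eqref{point}.

\begin{lemma}\label{lem:key}
Every $w\in\mathcal D(X)$ satisfies
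\begin{align}
\left(\alpha-\tfrac12\right)\int|g|^2+\int(T-t)\ip{f}{w'}&=\tfrac T2|g(0)|^2,\label{id}\\
\left(\alpha-\tfrac12\right)\int|g|^2+\int\chi\ip{f}{w'}&\le T|g(0)|^2.\label{ineq}
\end{align}
\end{lemma}

\begin{proof}
Expanding in an orthonormal basis, we may take $X=\R$. By \eqref{gbound} and \eqref{interp} all terms depend continuously on the parameters, so we may take $f$ smooth. Then $g-c\kappa_T\in H^1(0,T)$.

Fix $\delta>0$, and put $L=T+\delta$ and $\chi_\delta(t)=(t+\delta)^{-1}-L^{-1}$. Let $y$ solve
\[
(t+\delta)y'-(1-\alpha)y=g,\qquad y(0)=0,
\]
and put $z=y'$. The first formula in \eqref{comm} gives $(t+\delta)I^\alpha z=I^\alpha g+I^{\alpha+1}z$. Differentiating, we get $w'=(t+\delta)(I^\alpha z)'$. Therefore $\chi_\delta w'=(I^\alpha\zeta)'$, where
\[
\zeta=z-\frac gL=\frac{(T-t)z+(1-\alpha)y}{L},\qquad \zeta(0)=\chi_\delta(0)g(0).
\]
Since $(T-t)^\alpha\in H^1(0,T)$, also $\zeta\in H^1(0,T)$, and so
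\[
\chi_\delta w'=\zeta(0)\kappa+I^\alpha\zeta'.
\]
The right-hand side is continuous on $(0,T]$. It vanishes at $T$, for otherwise $w'$ would not be integrable. Thus $\int\kappa_T\zeta'=-\zeta(0)\kappa(T)$, and \eqref{rep} and \eqref{g0} give
\[
\int\chi_\delta fw'=\zeta(0)\int\kappa f+\int(g-c\kappa_T)\zeta'=\chi_\delta(0)g(0)^2+\int g\zeta'.
\]
In the last integral we substitute $g=(t+\delta)z-(1-\alpha)y$ and $L\zeta'=(T-t)z'-\alpha z$. As $(T-t)z^2\to0$ when $t\to T$, integration by parts yields
\begin{gather*}
\int(t+\delta)(T-t)zz'=-\frac{T}{2\delta}g(0)^2+\frac12\int\bigl((t+\delta)-(T-t)\bigr)z^2,\\
\int(T-t)yz'=\frac12y(T)^2-\int(T-t)z^2,\qquad \int yz=\frac12y(T)^2 .
\end{gather*}
Collecting terms and using $\chi_\delta(0)=T/(\delta L)$, we arrive at
\begin{equation}\label{family}
\int\chi_\delta fw'=\frac12\chi_\delta(0)g(0)^2-\left(\alpha-\frac12\right)\int z^2-\frac{(1-\alpha)^2}{2L}\,y(T)^2 .
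\end{equation}

Multiply \eqref{family} by $\delta^2$ and let $\delta\to\infty$. Then $\delta^2\chi_\delta\to T-t$ uniformly. The equation $\delta z+tz-(1-\alpha)I^1z=g$ shows that $\delta z\to g$ in $L^2$, so $\delta y(T)$ stays bounded. This proves \eqref{id}.

By \eqref{family} we also have $\int\chi_\delta fw'\le\frac12\chi_\delta(0)g(0)^2$ for every $\delta$. The classical formula
\[
T^\alpha-t^\alpha=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\chi_\delta(t)\,\delta^\alpha\,d\delta
\]
and Fubini's theorem give $\int(T^\alpha-t^\alpha)fw'\le\frac12T^\alpha g(0)^2$. Multiplying by $T^{1-\alpha}$ and adding \eqref{id}, we obtain \eqref{ineq}.
\end{proof}

Let $B$ be a closed, densely defined operator from $X$ to another Hilbert space. We give $\dom B$ the graph norm and consider the functional $\frac12\int(|Dw|^2-|Bw|^2)$.

\begin{definition}
An extremal of finite action is a function $w\in L^2(0,T;\dom B)$ with $Dw\in L^2(0,T;X)$ such that
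\begin{equation}\label{weak}
D^*\ip{Dw}{\psi}=\ip{Bw}{B\psi}\qquad\text{for all }\psi\in\dom B .
\end{equation}
The condition $Dw(0)=e$ means that each function $\ip{Dw}{\psi}$, which is continuous on $[0,T)$, takes the value $\ip e\psi$ at $t=0$.
\end{definition}

\begin{theorem}\label{th:linear}
For every $T>0$, $a\in\dom B$ and $e\in X$ there is exactly one extremal of finite action with $w(0)=a$ and $Dw(0)=e$. It satisfies
\begin{equation}\label{energy}
\int\left((2\alpha-1)|Dw|^2+|Bw|^2\right)=T\left(|e|^2+|Ba|^2\right).
\end{equation}
\end{theorem}

\begin{proof}
If $B$ is bounded, an extremal belongs to $\mathcal D(X)$ with $f=B^*Bw$, and
\[
\int(T-t)\ip f{w'}=\frac12\int|Bw|^2-\frac T2|Ba|^2.
\]
So \eqref{energy} follows from \eqref{id}. For general $B$, this applies to the projection of an extremal onto any spectral subspace on which $B^*B$ is bounded. Hence an extremal with zero data vanishes.

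For existence, consider first the scalar equation $D^*Dw=\lambda w$ with $\lambda\ge0$. The function with parameters $(a,e,f)$ has the form $w^\circ+\mathcal Kf$, where $w^\circ$ depends only on $a$ and $e$. By \eqref{gbound}, $\mathcal K$ maps $L^2$ boundedly into $C^{\alpha-1/2}$, so it is compact in $L^2$. We have just shown that $1-\lambda\mathcal K$ is injective. It is therefore invertible, and the scalar problem has a solution, which depends continuously on $\lambda$.

By the spectral theorem we may assume that $X=L^2(\nu)$ and that $B^*B$ is multiplication by a function $\lambda\ge0$. Solve the scalar problem at each point of the measure space. Integrating the scalar identity \eqref{energy} with respect to $\nu$ shows that the resulting $w$ has finite action and satisfies \eqref{energy}. Multiplying \eqref{rep} and \eqref{g0} by $\psi\in\dom B$ and integrating with respect to $\nu$ gives \eqref{weak} and the initial condition.
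\end{proof}

\begin{remark}
For $B=0$ the solution is given by $Dw=(1-t/T)^{\alpha-1}e$. Thus extremals do depend on $T$. Note also that $Dw(0)=0$ for every $w\in C^1[0,T]$, so the class $C^1$ is too small for the Cauchy problem.
\end{remark}

\subsection{Multiple Integral Case}\label{multiple}

Let $u(t,x)$ be a field with values in $\R^n$, where $x\in\T^3=(\R/2\pi\mathbb Z)^3$. We write $H^l$ and $\|\cdot\|_l$ for the Sobolev spaces and norms in $x$, $\ip\cdot\cdot$ for the inner product of $H^0$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$.

Let $Z$ be a real separable Hilbert space. Let $B$ be a Fourier multiplier from $\R^n$-valued to $Z$-valued functions, with $|B(\xi)|\le C\langle\xi\rangle^\sigma$ for some $0<\sigma\le1$. Put $Ju=(u,Bu)$ and consider the action
\begin{equation}\label{action}
\mathcal S(u)=\int\left(\tfrac12\|Du\|_0^2-W(Ju)\right).
\end{equation}
We make the following assumptions. The constants in (i) and (ii) may depend on $j$ and on a bound for $\|y\|_2$.
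\begin{itemize}
\item[(i)] $W$ is a smooth, translation invariant function of $y=(u,z)\in H^2(\T^3;\R^n\times Z)$, with $|W'(y)h|\le C\|h\|_0$ and
\[
|W^{(j)}(y)[h_1,\ldots,h_j]|\le C\|h_1\|_0\|h_2\|_0\|h_3\|_2\cdots\|h_j\|_2,\qquad j\ge2 .
\]
\item[(ii)] One of the following holds:
\begin{itemize}
\item[(a)] $\sigma\le\alpha$, and $W''(y)[(0,\zeta),(0,\zeta)]\ge C^{-1}\|\zeta\|_0^2$ for all $\zeta$;
\item[(b)] $W(u,z)-\frac12\|z\|_0^2$ is affine in $z$.
\end{itemize}
\item[(iii)] $\Pi$ is an orthogonal projection in $H^0$, and $\Pi$ and $\Pi B^*$ are bounded in $H^l$ for all $l\ge0$.
\end{itemize}
Since $H^2\subset L^\infty$, condition (i) holds whenever $Z$ is finite dimensional and $W$ is the integral of a smooth function of $y(x)$. Case (a) is quasilinear and case (b) is semilinear. The projection $\Pi$ will carry the Gauss law. The choice $\Pi=0$ gives the ordinary Cauchy problem.

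Define $G=(G^1,G^2)$ by $W'(y)h=\ip{G(y)}h$, and put $F(u)=J^*G(Ju)$. By \eqref{parts}, the Euler--Lagrange equation of \eqref{action} is $D^*Du=F(u)$. Given $a$ and $e$ with $\Pi e=0$, we look for $u\in\mathcal D(H^0)$ such that
\begin{equation}\label{cauchy}
D^*Du=F(u),\qquad u(0)=a,\qquad (1-\Pi)Du(0)=e,\qquad \Pi p(0)=0 .
\end{equation}

\begin{theorem}\label{th:nonlinear}
Assume \textup{(i)--(iii)}. Let $k\ge7$ be an integer, let $Ja,e\in H^k$ with $\Pi e=0$, and let $R>\|a\|_k$. There is $T_0>0$ such that, for every $T\le T_0$, problem \eqref{cauchy} has exactly one solution $u\in C([0,T];H^k)$ with $\sup_t\|u\|_k\le R$. It satisfies
\[
\int\left(\|Du\|_k^2+\|Ju\|_k^2\right)\le CT.
\]
If $\tilde u$ is the solution for other such data $\tilde a,\tilde e,\tilde\Pi$, then for small $T$
\begin{equation}\label{stab}
\int\left(\|D(u-\tilde u)\|_0^2+\|J(u-\tilde u)\|_0^2\right)\le CT\left(\|J(a-\tilde a)\|_0^2+\|e-\tilde e\|_0^2+\|\Pi-\tilde\Pi\|^2\right),
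\end{equation}
where the last norm is the operator norm in $H^0$.
\end{theorem}

\begin{proof}
We take $T\le1$. Constants may depend on $\alpha$, $k$, $B$, $W$, $R$ and on bounds for $\|Ja\|_k$, $\|e\|_k$ and the operator norms in (iii), but not on $T$. By \eqref{g0}, the last two conditions in \eqref{cauchy} together are equivalent to
\begin{equation}\label{init}
Du(0)=e+\int\bigl(\kappa-\kappa(T)\bigr)\Pi F(u).
\end{equation}

\emph{Step 1: spatial derivatives.} By (i) and Taylor's formula, $G$ is a smooth map from $H^2$ to $H^0$. Its derivatives are symmetric and satisfy
\[
\|G^{(j)}(y)[h_1,\ldots,h_j]\|_0\le C\|h_1\|_0\|h_2\|_2\cdots\|h_j\|_2.
\]
The map $G$ commutes with translations. So, for smooth $y$ and a multi-index $\beta\ne0$, the chain rule gives
\[
\partial^\beta G(y)=G'(y)\partial^\beta y+r_\beta(y).
\]
Here $r_\beta(y)$ is a sum of terms $G^{(j)}(y)[\partial^{\beta_1}y,\ldots,\partial^{\beta_j}y]$ with $j\ge2$, $\beta_i\ne0$ and $\sum\beta_i=\beta$.

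In each term we estimate the argument of highest order in $H^0$ and the others in $H^2$. If the total order is at most $k+1$, the others have order at most $(k+1)/2\le k-3$. Hence, on bounded subsets of $H^{k-1}$ and for $|\beta|=k$,
\begin{equation}\label{tame}
\begin{gathered}
\|G(y)\|_{k-1}+\|r_\beta(y)\|_0\le C,\qquad \|G(y)\|_k+\|r_\beta(y)\|_1\le C(1+\|y\|_k),\\
\|\partial_t\,r_\beta(y(t))\|_0\le C\|y'(t)\|_{k-1}.
\end{gathered}
\end{equation}
The bound for $\|G(y)\|_{k-1}$ extends to all $y\in H^{k-1}$ by approximation.

Suppose that $u$ is a solution with $\sup_t\|u\|_k\le R$, and put $y=Ju$. Then $\|y\|_{k-1}\le C$, so $f=F(u)$ and $g(0)$ are bounded in $H^{k-2}$. Thus $u\in\mathcal D(H^{k-2})$, and \eqref{point} and \eqref{gbound} give
\begin{equation}\label{low}
\chi\|y'\|_2\le CT^\alpha\rho,\qquad \int\left(\|g\|_0^2+\rho\|y\|_0^2\right)\le CT .
\end{equation}

\emph{Step 2: a linear estimate.} By (i), (ii) and \eqref{low}, the symmetric operators $M(t)=G'(y(t))$ on $H^0$ are absolutely continuous in $t$ and satisfy
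\begin{equation}\label{M}
\|M\|\le C,\qquad \ip{Mh}h\ge C^{-1}\|h\|_0^2-C\|h^1\|_0^2,\qquad \chi\|M'\|\le CT^\alpha\rho ,
\end{equation}
where $h=(h^1,h^2)$. Let $M$ be any family with these properties, and let $w\in\mathcal D(H^1)$ satisfy $\ip{D^*Dw}{w'}=\ip{MJw+r}{Jw'}$. Integration by parts gives
\[
\int\chi\ip{MJw}{Jw'}=-T\ip{M(0)Jw(0)}{Jw(0)}+\frac12\int\ip{(\rho M-\chi M')Jw}{Jw}.
\]
By \eqref{sup}, $\int\rho\|w\|_0^2\le CT\|w(0)\|_0^2+CT^{2\alpha}\int\|Dw\|_0^2$. We insert these relations and \eqref{M} in \eqref{ineq}. For small $T$ the terms with the factors $T^\alpha$ and $T^{2\alpha}$ are absorbed, and
\begin{equation}\label{lin}
\int\left(\|Dw\|_0^2+\rho\|Jw\|_0^2\right)\le CT\left(\|Jw(0)\|_0^2+\|Dw(0)\|_0^2\right)+C\left|\int\chi\ip r{Jw'}\right| .
\end{equation}

\emph{Step 3: uniqueness and stability.} Apply \eqref{lin} to $w=u-\tilde u$, with $r=0$ and $M=\int_0^1G'(J\tilde u+\theta Jw)\,d\theta$. This family satisfies \eqref{M} because both solutions satisfy \eqref{low}. Since $\Pi(F(u)-F(\tilde u))=\Pi J^*MJw$, conditions (iii) and \eqref{init} give
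\[
\|Dw(0)\|_0\le\|e-\tilde e\|_0+C\|\Pi-\tilde\Pi\|+CT^{\alpha-1/2}\left(\int\|Jw\|_0^2\right)^{1/2}.
\]
The last term contributes $CT^{2\alpha}\int\|Jw\|_0^2$ to \eqref{lin} and is absorbed. This proves \eqref{stab}, and with it uniqueness.

\emph{Step 4: an a priori bound.} Let $P_N$ be the projection onto the Fourier modes $|\xi|\le N$. For $0\le\tau\le1$ put $W_\tau=\tau W+\frac{1-\tau}2\|z\|_0^2$, and define $F_\tau$ accordingly. These functionals satisfy (i) and (ii) uniformly in $\tau$. Consider the problems
\begin{equation}\label{gal}
D^*Du=P_NF_\tau(u),\quad u(0)=P_Na,\quad Du(0)=P_Ne+\tau P_N\int\bigl(\kappa-\kappa(T)\bigr)\Pi F_\tau(u).
\end{equation}
Let $u$ be a solution with values in the range of $P_N$ and with $\sup_t\|u\|_k\le R$. Steps 1 and 2 apply to it, with $W_\tau$ in place of $W$ and with constants independent of $N$ and $\tau$. We claim that, for small $T$,
\begin{equation}\label{claim}
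\mathcal E:=\int\left(\|g\|_k^2+\rho\|y\|_k^2\right)\le CT .
\end{equation}

The quantity $\mathcal E$ is finite. By (iii) and \eqref{tame},
\begin{equation}\label{top0}
T\|g(0)\|_k^2\le CT+CT^{2\alpha}\mathcal E,\qquad \int\|f\|_{k-\sigma}^2\le C(T+\mathcal E).
\end{equation}
Put $m=k+\sigma-\sigma/\alpha$, so that $m\ge k-1$. Apply \eqref{interp} to each Fourier coefficient of $u$ with $\omega=\langle\xi\rangle^{\sigma/\alpha}$. Since $\langle\xi\rangle^m\omega^{1-\alpha}=\langle\xi\rangle^k$ and $\langle\xi\rangle^m\omega^{1-2\alpha}=\langle\xi\rangle^{k-\sigma}$, summation over $\xi$ gives
\begin{equation}\label{vel}
\int\chi^2\|u'\|_m^2\le CT^{2\alpha}(T+\mathcal E).
\end{equation}

For $|\beta|=k$ we use \eqref{lin} with $w=\partial^\beta u$ and $r=r_\beta(y)=(r^1,r^2)$. The first component is estimated by \eqref{tame} and \eqref{vel}:
\[
\left|\int\chi\ip{r^1}{w'}\right|\le C\int\|r^1\|_1\,\chi\|u'\|_{k-1}\le CT^\alpha(T+\mathcal E).
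\]
For the second component we integrate by parts in time:
\begin{equation}\label{r2}
\int\chi\ip{r^2}{Bw'}=-2T\ip{r^2(0)}{Bw(0)}+\int\ip{\rho\,r^2-\chi\,\partial_tr^2}{Bw}.
\end{equation}
In both cases of (ii) we have $\|\partial_tr^2\|_0\le C\|u'\|_m$. In case (a) this follows from \eqref{tame}, because $\sigma\le\alpha$ gives $k-1+\sigma\le m$. In case (b) we have $G^2(u,z)=z+G^2(u,0)$. Thus $r^2$ is unchanged when $y$ is replaced by $(u,0)$, and \eqref{tame} gives the bound $C\|u'\|_{k-1}$.

Consequently \eqref{r2} is at most $CT+C(T\mathcal E)^{1/2}+CT^\alpha(T+\mathcal E)$ in absolute value. Summing \eqref{lin} over $|\beta|=k$, and using \eqref{low} and \eqref{top0}, we obtain
\[
\mathcal E\le CT+C(T\mathcal E)^{1/2}+CT^\alpha\mathcal E .
\]
This proves \eqref{claim}. By \eqref{sup} it follows that, for small $T$,
\begin{equation}\label{strict}
\sup_t\|u\|_k\le\|a\|_k+CT^\alpha<R .
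\end{equation}

\emph{Step 5: existence.} For $u\in C([0,T];P_NH^k)$, let $\Phi_\tau(u)$ be the function whose parameters are the right-hand sides in \eqref{gal}. By \eqref{gbound} and the Arzel\`a--Ascoli theorem, $\Phi_\tau$ is a compact homotopy. By \eqref{strict} it has no fixed point on the sphere of radius $R$.

The map $\Phi_0$ is affine, and its fixed points solve the Cauchy problem for $D^*Du=B^*Bu$. By Theorem~\ref{th:linear} with $X=P_NH^k$, there is exactly one. By \eqref{energy} and \eqref{sup} it lies in the open ball of radius $R$ when $T$ is small. The Leray--Schauder degree of $1-\Phi_\tau$ on this ball is therefore $\pm1$. So \eqref{gal} with $\tau=1$ has a solution $u_N$ in the ball.

By \eqref{claim}, the functions $u_N$ are bounded in $C^{\alpha-1/2}([0,T];H^k)$. A subsequence converges to some $u$ in $C([0,T];H^{k-1})$. The functions $F(u_N)$ are bounded in $H^{k-2}$ and converge in $H^{-1}$, uniformly in $t$. Hence $F(u_N)$ and $P_NF(u_N)$ tend to $F(u)$ in $C([0,T];H^0)$. The parameters of $u_N$ thus converge, and $u$ solves \eqref{cauchy}. The bounds \eqref{claim} and \eqref{strict} pass to the limit by weak lower semicontinuity. In particular $u=a+I^\alpha g$ is continuous in $H^k$.
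\end{proof}

\subsection{Gauge Invariant Case}\label{gauge}

Let $0<\alpha_j\le1$, $j=1,2,3$. On the torus, $D_j$ denotes the multiplier $(i\xi_j)^{\alpha_j}$, that is, the Caputo derivative with lower terminal $-\infty$. The operators $\grad$ and $\curl$ are formed from $D_1,D_2,D_3$. The field $u=(\bA,\phi)$ consists of a vector potential and a matter field, which may be absent. There is also a scalar potential $A_0$, and we put $\Theta=I^\alpha A_0$. We consider two kinds of local transformations.
\begin{itemize}
\item[I.] The potentials are real, $\phi$ is complex, and a real function $\gamma(t,x)$ acts by
\[
\gamma\cdot u=(\bA+\grad\gamma,\ e^{i\gamma}\phi),\qquad A_0\mapsto A_0+D\gamma .
\]
\item[II.] The spatial orders are equal to $1$. The potentials take values in the Lie algebra of a compact matrix group $\mathcal G$, with an invariant inner product, and $\phi$ takes values in a finite-dimensional orthogonal representation. A function $\gamma(t,x)\in\mathcal G$ acts by
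\[
\gamma\cdot u=\bigl(\gamma\bA\gamma^{-1}+(\grad\gamma)\gamma^{-1},\ \gamma\phi\bigr),\qquad \Theta'\mapsto\gamma\Theta'\gamma^{-1}+\gamma'\gamma^{-1}.
\]
\end{itemize}
Admissible fields have $u\in W^{1,q}(0,T;H^3)$ and $\Theta\in W^{1,q}(0,T;H^4)$ with $\Theta(0)=0$. Transformations have the same regularity as $\Theta$.

Exactly one transformation $\gamma_0$ is trivial at $t=0$ and takes $A_0$ to zero. It is $\gamma_0=-\Theta$ in case I, and the solution of $\gamma_0'=-\gamma_0\Theta'$ in case II. We call $v=\gamma_0\cdot u$ the \emph{temporal representative}, and define the action by
\begin{equation}\label{gaction}
\mathcal S(A_0,u)=\int\left(\tfrac12\|Dv\|_0^2-W(Jv)\right).
\end{equation}
This is the usual way to make a nonlocal operator covariant by parallel transport (\citet{mandelstam}). A substitution analogous to $A_0\mapsto\Theta'$ is used by \citet{lanave}. In case I the vector part of $Dv$ is $D\bA-\grad A_0$, which is minus the electric field of \citet{mal}.

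In place of (iii) we now assume:
\begin{itemize}
\item[(iv)] $W(J(\gamma\cdot u))=W(Ju)$ for all $\gamma(x)$; $B(\grad\eta,0)=0$ for all $\eta$; and $|B(\xi)|\le C\Lambda(\xi)$, where $\Lambda(\xi)=(1+\sum_j|\xi_j|^{2\alpha_j})^{1/2}$.
\end{itemize}
A local transformation $\gamma$ changes $v$ into $\gamma(0)\cdot v$. This is an affine isometry of $H^0$ that does not depend on $t$, and $D$ annihilates constants. Hence \eqref{gaction} is invariant.

An \emph{extremal} is a stationary point of \eqref{gaction} with respect to admissible variations that fix $u(0)$ and $u(T)$. The infinitesimal transformations of $u$ have the form
\[
\mathcal R_u\eta=(\grad\eta,0)+b_u\eta,
\]
where $b_u(x)$ is a matrix linear in $u(x)$. For smooth $a$, let $\Pi_a$ be the orthogonal projection onto the closure of $\mathcal R_aC^\infty$ in $H^0$.

\begin{theorem}\label{th:gauge}
Assume \textup{(i), (ii)} and \textup{(iv)}. Let $a$ and $e$ be smooth, with $\mathcal R_a^*e=0$. Let $k\ge7$ be an integer and $R>\|a\|_k$. For every sufficiently small $T$, the functional \eqref{gaction} has an extremal such that
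\[
u(0)=a,\qquad (1-\Pi_a)Dv(0)=e,\qquad v\in C([0,T];H^k),\qquad \sup_t\|v\|_k\le R .
\]
It is unique up to local transformations that are trivial at $t=0$. Its temporal representative satisfies the estimates of Theorem~\ref{th:nonlinear}.
\end{theorem}

\begin{proof}
We first identify the extremals, using $(\gamma_0,v)$ as variables. Since $u(0)$ and $u(T)$ are fixed and $\gamma_0(T)$ is free, the variations of $v$ are exactly those $\delta v\in W^{1,q}(0,T;H^3)$ for which $\delta v(0)=0$ and $\delta v(T)=\mathcal R_{v(T)}\eta$ with some $\eta\in H^4$. Variations vanishing at both ends give $D^*Dv=F(v)$. For a solution of this equation, \eqref{parts} shows that the first variation in any direction $\delta v$ equals
\[
\ip{p(T)}{\delta v(T)}-\ip{p(0)}{\delta v(0)} .
\]
So the remaining condition is $\ip{p(T)}{\mathcal R_{v(T)}\eta}=0$ for all $\eta$. By invariance, the first variation vanishes in the direction $\delta v=\mathcal R_{v(t)}\eta$, with $\eta$ independent of $t$. This gives the conservation law
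\[
\ip{p(T)}{\mathcal R_{v(T)}\eta}=\ip{p(0)}{\mathcal R_a\eta}.
\]
Hence a field with $u(0)=a$ is an extremal if and only if $D^*Dv=F(v)$ and $\Pi_ap(0)=0$.

The assertion now follows from Theorem~\ref{th:nonlinear}, whose solution is admissible by Lemma~\ref{lem:reg}, provided that $\Pi_a$ satisfies (iii). Put $Y=\mathcal R_a\Lambda^{-1}$. This operator is bounded in $H^l$ for every real $l$. We have $Y^*Y=1+K$, where $K$ is the sum of $-\Lambda^{-2}$ and of terms containing $b_a\Lambda^{-1}$ or its adjoint. Thus $K$ maps $H^l$ to $H^{l+\varepsilon}$, with $\varepsilon=\min_j\alpha_j$, and the kernel of $Y^*Y$ is a finite-dimensional space of smooth functions. Let $P$ be the orthogonal projection onto it. By the Fredholm alternative, $Y^*Y+P$ is invertible in every $H^l$, and
\[
\Pi_a=Y(Y^*Y+P)^{-1}Y^* .
\]
So $\Pi_a$ is bounded in every $H^l$. By (iv), $BY=(B\Lambda^{-1})(\Lambda b_a\Lambda^{-1})$. This is bounded in every $H^l$, because $b_a$ is smooth and $\Lambda(\xi+\xi')\le C\Lambda(\xi)\langle\xi'\rangle$. By duality the same holds for $Y^*B^*$, and hence for $\Pi_aB^*$.
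\end{proof}

\section{Examples}\label{examples}

\subsection{The Free Electromagnetic Field}

Let $\Sigma\subset\R^3$ be a bounded open box with edges parallel to the axes. In this subsection $D_j$ is the left Caputo derivative of order $\alpha_j\in(0,1]$ in $x_j$, with lower terminal on the corresponding face of $\Sigma$, and norms are those of $L^2(\Sigma)$. The Lagrangian density of \citet{mal} is
\begin{equation}\label{lag}
\mathcal L=\frac1{8\pi}\left(\bE^2-\bH^2\right),\qquad \bE=\grad A_0-D\bA,\qquad \bH=\curl\bA .
\end{equation}

We impose homogeneous boundary conditions in the weak sense: $\grad$ and $\curl$ are the closures in $L^2$ of the operators defined on $C_c^\infty(\Sigma)$. They are closable by fractional integration by parts. A test function $\varphi$ is a fractional integral of $D_1\varphi$, so $\|\varphi\|\le C\|\grad\varphi\|$ and $\grad$ has closed range.

This range lies in the kernel of $\curl$. Indeed, for a test function $\varphi$, multiply the component $D_j\varphi$ by a cut-off function of $x_j$ alone. The result is a test field. The cut-off commutes with the derivatives that $\curl$ applies to this component, so the curl tends to zero as the cut-offs increase to $1$.

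A potential has \emph{finite action} if
\[
A_0\in L^2(0,T;\dom\grad),\qquad \bA=a+I^\alpha g\in L^2(0,T;\dom\curl),
\]
with $a\in\dom\curl$ and $g\in L^2$. The local transformations that are trivial at $t=0$ are
\begin{equation}\label{gt}
(A_0,\bA)\mapsto(A_0+h,\ \bA+\grad I^\alpha h),\qquad h\in L^2(0,T;\dom\grad).
\end{equation}
A potential of finite action is an \emph{extremal} if the first variation vanishes on test functions, that is, if
\begin{equation}\label{maxwell}
\grad^*\bE=0,\qquad -D^*\ip\bE\psi=\ip\bH{\curl\psi}\quad\text{for all }\psi\in\dom\curl .
\end{equation}
By the \emph{fractional Lorenz condition} we mean $D^*A_0=\grad^*\bA$, in the weak form
\begin{equation}\label{lorenz}
D^*\ip{A_0}\psi=\ip\bA{\grad\psi}\quad\text{for all }\psi\in\dom\grad .
\end{equation}
When all orders are $1$, this reads $\partial_tA_0=\operatorname{div}\bA$. Initial values of $\bE$ and $A_0$ are understood weakly, as in Subsection~\ref{single}.

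\begin{theorem}\label{th:maxwell}
Let $0<\alpha_1,\alpha_2,\alpha_3\le1$.
\begin{itemize}
\item[\textup{(1)}] Let $1/2<\alpha<1$ and $T>0$. For every $a\in\dom\curl$ and every $e\in L^2(\Sigma)^3$ with $\grad^*e=0$, the Lagrangian \eqref{lag} has an extremal with $\bA(0)=a$ and $\bE(0)=e$. It is unique up to the transformations \eqref{gt}, and it satisfies \eqref{iso} with $\bH(0)=\curl a$.
\item[\textup{(2)}] If in addition $a\in\dom\grad^*$ and $a_0\in\dom\grad$, then exactly one of these extremals satisfies \eqref{lorenz} and $A_0(0)=a_0$.
\item[\textup{(3)}] Let $0<\alpha\le1/2$. For all $T$ outside a countable set, every extremal with $a=0$ has $\bE=\bH=0$. Thus the initial electric field cannot be prescribed.
\end{itemize}
\end{theorem}

\begin{proof}
(1) The transformation with $h=-A_0$ takes the potential to $(0,v)$, and then $\bE=-Dv$. The second equation in \eqref{maxwell} becomes \eqref{weak} with $B=\curl$. Theorem~\ref{th:linear}, with data $(a,-e)$, gives a unique $v$ and the identity \eqref{iso}.

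It remains to check the Gauss law. Taking $\psi=\grad\varphi$ we get $D^*\ip\bE{\grad\varphi}=0$; this step is the Noether identity of \citet{mal}. By \eqref{rep}, $\ip\bE{\grad\varphi}$ is a multiple of $\kappa_T$. It vanishes at $t=0$, so it vanishes identically.

(2) Let $\grad\varphi_0$ be the orthogonal projection of $a$ onto the range of $\grad$. Then $\varphi_0\in\dom(\grad^*\grad)$. By the Gauss law, $\grad\varphi_0$ is also the projection of $v(t)$ for every $t$. The extremals in (1) are
\[
A_0=D\varphi,\qquad \bA=v+\grad(\varphi-\varphi_0),\qquad\text{where }\varphi=\varphi_0+I^\alpha h .
\]
So \eqref{lorenz} is equation \eqref{weak} for $\varphi$, with $B=\grad$. By Theorem~\ref{th:linear} it has exactly one solution with data $(\varphi_0,a_0)$. The data remain admissible after applying $(B^*B)^{1/2}$, which commutes with the construction in that theorem. Hence $h=D\varphi$ belongs to $L^2(0,T;\dom\grad)$, as required.

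(3) Pass again to $(0,v)$, where now $v=I^\alpha g$ with $g=-\bE$, and let $B=\curl$. Since $\kappa_T\notin L^2$, the constant in \eqref{rep} is zero. Therefore
\[
\ip g\psi=I_*^\alpha I^\alpha\ip g{B^*B\psi},\qquad \psi\in\dom B^*B.
\]
The compact positive operator $I_*^\alpha I^\alpha$ has an orthonormal eigenbasis with eigenvalues $T^{2\alpha}\mu_n$, where the numbers $\mu_n>0$ do not depend on $T$. The coefficients of $g$ in this basis satisfy $B^*Bg_n=(T^{2\alpha}\mu_n)^{-1}g_n$. As $B^*B$ has at most countably many eigenvalues, all $g_n$ vanish unless $T$ belongs to a countable set.
\end{proof}

\begin{remark}
By \eqref{iso}, the time average of $\|\bE\|^2+\|\bH\|^2$ lies between its initial value and $1/(2\alpha-1)$ times that value, however large $T$ is. In this sense the fractional time derivative in \eqref{lag} produces no damping.
\end{remark}

\subsection{Interacting Fields}

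We return to the torus and to the action \eqref{gaction}, and consider three potential energies $V(u)=W(Ju)$.
\begin{itemize}
\item[A.] \emph{Quasilinear electrodynamics} (case I, without $\phi$). Let $\alpha_1,\alpha_2,\alpha_3\le\alpha$, and let $U$ be a smooth function on $\R^3$ with positive definite Hessian. Put
\[
V=\int_{\T^3}U(\curl\bA)\,dx .
\]
\item[B.] \emph{Scalar electrodynamics} (case I). Let $0<\alpha_j<1$, and let $U$ be a smooth function on $\R$. Let $\theta_j$ be obtained from $A_j$ by the multiplier equal to $(i\xi_j)^{-\alpha_j}$ for $\xi_j\ne0$ and to $0$ for $\xi_j=0$. Put
\[
V=\frac12\|\curl\bA\|_0^2+\frac12\sum_j\|D_j(e^{-i\theta_j}\phi)\|_0^2+\int_{\T^3}U(|\phi|^2)\,dx .
\]
\item[C.] \emph{Yang--Mills--Higgs fields} (case II). Let $U$ be a smooth function on $\R$. Put
\[
V=\frac12\sum_{i<j}\|\partial_iA_j-\partial_jA_i-[A_i,A_j]\|_0^2+\frac12\sum_j\|\partial_j\phi-A_j\phi\|_0^2+\int_{\T^3}U(|\phi|^2)\,dx .
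\]
\end{itemize}

\begin{theorem}\label{th:examples}
For $1/2<\alpha<1$, each of the theories \textup{A, B} and \textup{C} satisfies \textup{(i), (ii)} and \textup{(iv)}. Hence, for smooth data with $\mathcal R_a^*e=0$ and small $T$, it has an extremal, unique up to gauge in the class described in Theorem~\ref{th:gauge}.
\end{theorem}

\begin{proof}
For A, take $B=\curl$, $\sigma=\max_j\alpha_j$ and $W=\int_{\T^3}U(z)\,dx$. Then (i), (ii)(a) and (iv) hold.

For C, take $Bu=(\curl\bA,\grad\phi)$ and $\sigma=1$. Then
\begin{equation}\label{semi}
W(u,z)=\frac12\|z+Q(u)\|_0^2+\int_{\T^3}U(|\phi|^2)\,dx
\end{equation}
with a pointwise quadratic map $Q$. So (i), (ii)(b) and (iv) hold.

For B, a transformation $\gamma$ adds $\gamma-\bar\gamma_j$ to $\theta_j$, where $\bar\gamma_j$ is the mean of $\gamma$ over $x_j$. Thus $e^{-i\theta_j}\phi$ is multiplied by a phase independent of $x_j$, and $V$ is invariant.

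Let $S_s^j$ be the shift by $s$ in $x_j$, and put $\Delta_s^j=S_s^j-1$. By Parseval's identity,
\[
\|D_j\psi\|_0^2=\int_0^\infty\|\Delta^j_s\psi\|_0^2\,d\mu_j(s),\qquad d\mu_j=c_js^{-1-2\alpha_j}ds,
\]
with a suitable $c_j>0$. Moreover,
\[
|\Delta_s^j(e^{-i\theta_j}\phi)|=|\Delta_s^j\phi+Q_j(u)|,\qquad Q_j(u)=\bigl(e^{-i\Delta_s^j\theta_j}-1\bigr)S_s^j\phi .
\]
So $W$ has the form \eqref{semi}, with
\[
Z=\R^3\oplus\bigoplus_jL^2(\mu_j;\mathbb C),\qquad Bu=\bigl(\curl\bA,(\Delta_s^j\phi)_j\bigr),\qquad Q=(0,Q_1,Q_2,Q_3).
\]
Conditions (ii)(b) and (iv) follow.

It remains to verify (i) for $\|z_j+Q_j(u)\|_0^2$. Note that $|e^{-i\Delta_s^j\theta_j}-1|\le|\Delta_s^j\theta_j|$. Hence each term of $z_j+Q_j(u)$, and of its derivatives in directions $h_1,h_2,\ldots$, is bounded pointwise by a product of factors of the forms $z_j$, $\Delta_s^j\theta_j$ and $S_s^j\phi$. Each factor is formed linearly from $y$ or from one of the directions, and each direction occurs once. A product either is a single factor $z_j$, or contains no such factor and at least one factor $\Delta_s^j\theta_j$. We mark the factor $z_j$ in the first case, and one factor $\Delta_s^j\theta_j$ in the second. For a factor $\Psi$ formed from $h$, and for $l=0,2$,
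\[
\int_0^\infty\|\Psi(s)\|_l^2\,d\mu_j\le\|h\|_l^2\quad\text{if $\Psi$ is marked},\qquad
\sup_s\|\Psi(s)\|_l\le2\|h\|_l\quad\text{otherwise}.
\]

A derivative of $\|z_j+Q_j(u)\|_0^2$ is bounded by a finite sum of integrals, with respect to $dx\,d\mu_j$, of two such products multiplied together. In $x$ we estimate the factors formed from $h_1$ and $h_2$ in $L^2$, and the others in $L^\infty$ by their $H^2$ norms. In $s$ we estimate the two marked factors in $L^2(\mu_j)$, and the others uniformly. This gives the bounds in (i), and smoothness follows from them by Taylor's formula.
\end{proof}

\begin{remark}
In theory A we have $\Pi_aF=0$, so \eqref{init} shows that the datum $e$ is simply $-\bE(0)$. In theories B and C the part of $Dv(0)$ along the gauge orbit is determined by the Gauss law $\Pi_ap(0)=0$, through \eqref{init}.
\end{remark}

\end{document}
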